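# Confident Examples Are Unavoidable: Turning Noise-Rate Estimators into Classifiers with Optimal Sample Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank Pruning estimates label-noise rates by finding confident examples and counting their labels. We prove a converse. Take any algorithm that gives a valid upper bound on a noise rate from $n$ examples, without assumptions on the clean distribution. Using it as a black box, with $O(n^2)$ examples and polynomial time, we train a classifier whose confident counts give a bound at least as tight. This holds for each data distribution separately. Similarly, any valid bound on the fraction of wrong labels under instance-dependent noise yields a classifier that nearly attains it. For every concept class, distribution-free estimation of the two noise rates is polynomial-time equivalent to learning under that noise. The exponent 2 is optimal: on some datasets a noise rate can be certified from $n$ examples, although finding confident examples takes $\Omega(n^2/\log^4 n)$.

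## 1 Introduction

A student holds a stack of pictures that a careless teacher has marked "dog" or "no dog". An auditor leafs through $n$ of them and announces that at most 10% of the dogs were marked wrongly. The auditor is reliable, but gives no reasons and points to no picture. By handing the auditor further stacks, can the student (1) find pictures that justify this number, (2) locate the wrong labels, and (3) do both with few pictures and little time?

The question arises from Northcutt, Wu and Chuang (2017), who set two goals: estimate the noise rates, and recover the clean classifier. Their estimator is accurate once a classifier has isolated examples whose true label is nearly certain. But training that classifier from noisy labels is most of the original problem. One would like an estimator that avoids this circle.

We show that the circle cannot be avoided, and we determine how much data an attempt to avoid it can save. Our algorithm, *Rank Extraction*, runs an estimator on mixtures of real and simulated labels and ranks examples by their effect on its answer. Whatever an assumption-free estimator certifies from $n$ examples, the top of this ranking certifies from $O(n^2)$.

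### 1.1 Related Work

#### 1.1.1 Noise Rate Estimation

Without assumptions, contamination rates admit only one-sided bounds (Blanchard et al., 2010). Many estimators search for a region where one label is as frequent as possible (Scott, 2015; Liu and Tao, 2016; Northcutt et al., 2017, 2021; Garg et al., 2021). Recently, de Juan et al. (2026) proved finite-sample guarantees for converting a selective classifier into an estimator. We give a reduction in the opposite direction.

Other methods use agreement between similar examples (Zhu et al., 2021). Such statistics can work long before prediction is possible (Kong and Valiant, 2018). Quadratic gaps between testing and estimation are known for specific models (Gerber and Polyanskiy, 2024).

#### 1.1.2 From Distinguishing to Predicting

The hybrid argument (Yao, 1982) turns a distinguisher into a weak predictor. The closest earlier results use it to turn a refuter for a concept class into a learner (Table 1). Training a predictor against distinguishers is also the idea behind outcome indistinguishability (Dwork et al., 2021) and its multi-sample analysis (Marcussen et al., 2025).

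Our outer loop is the entropy-projection method of Barak et al. (2009) and Vadhan and Zheng (2013). Combined with the usual hybrid argument, it takes order $n^2$ rounds of $n$ examples each. Lemma 1 reduces this to order $n$ rounds, using the fact that bagging damps high-order interactions (Buja and Stuetzle, 2006). Theorem 6 also borrows level-set boosting (Kalai and Servedio, 2005; Long and Servedio, 2005), the exponential potential (Freund and Schapire, 1997) and unbiased labels (Natarajan et al., 2013).

**Table 1.** Reductions. The last column is for a given algorithm that uses $n$ examples, at fixed accuracy.

| Work | Given | Obtained | Examples |
|---|---|---|---|
| Northcutt et al. (2017); de Juan et al. (2026) | classifier | noise rates | n/a |
| Vadhan (2017) | refuter | learner for clean labels | $\mathrm{poly}(n)$ |
| Kothari and Livni (2018) | agnostic refuter | agnostic learner | $O(n^3)$ |
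| **Rank Extraction** | noise-rate estimator | confident examples or classifier | $O(n^2)$ |

### 1.2 Contributions

We:

- Prove that confident counts match every assumption-free noise-rate estimator, with no loss in the bound (Theorem 4).
- Prove that certifying how many labels are wrong suffices to find them, under instance-dependent noise with any number of classes (Theorem 5).
- Prove that noise-rate estimation and noise-tolerant learning are computationally equivalent for every concept class (Theorem 6 and Corollary 7).
- Show that the exponent 2 in each of these three theorems is optimal (Theorem 8).

## 2 Framing the Extraction Problem

Examples $x$ are drawn from an unknown distribution $D$. Each has a hidden label $y$ and an observed label $s$, taking one of $k$ values. Let $\Delta_k$ be the probability simplex, and let $g^*(x)\in\Delta_k$ be the law of $s$ given $x$. For any $g:X\to\Delta_k$, let $D_g$ be the law of $(x,s)$ with $x\sim D$ and $s\sim g(x)$. The data are i.i.d. from $D_{g^*}$. For binary labels we identify $g(x)$ with the probability of $s=1$.

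We consider three conditions.

**Unassuming Condition.** Labels are binary and are flipped independently of $x$ given $y$. The rates are $\rho_1=P(s=0\mid y=1)$ and $\rho_0=P(s=1\mid y=0)$. The *contrast* $1-\rho_0-\rho_1$ is positive, and $P(y=1\mid x)$ is arbitrary.

**Instance-Dependent Condition.** We have $y=f(x)$ for an arbitrary $f$, and $f(x)$ is a most likely value of $s$ given $x$. The fraction of wrong labels is then $\rho(g^*)$, where $\rho(g):=1-E\max_s g_s(x)$.

**Non-overlapping Condition.** The unassuming condition holds, and $y=f(x)$ for some $f$ in a known class $\mathcal F$. An instance is *$p$-balanced* if both classes have probability at least $p$.

An estimator $\mathcal E$ with values in $[0,1]$ is *$\alpha$-valid for $\rho_1$* if $P(\mathcal E<\rho_1)\le\alpha$ on every unassuming instance. It is *$\alpha$-valid for $\rho$* if $P(\mathcal E<\rho(g^*))\le\alpha$ on every instance-dependent one. A valid estimator may exploit any prior knowledge, provided its bound remains valid when that knowledge is false.

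Under the unassuming condition, every set $C$ of positive probability satisfies

$$P(s=0\mid x\in C)=\rho_1+(1-\rho_0-\rho_1)\,P(y=0\mid x\in C).\tag{1}$$

So counting labels in $C$ bounds $\rho_1$ from above. The confident counts estimator $\hat\rho_1^{conf}$ of Northcutt et al. (2017) is this count for $C=\{x:g(x)\ge E[g\mid s=1]\}$, where $g$ is a classifier. Any set $C$ containing examples with $s=1$ arises in this way, from $g=\mathbf 1_C$.

**Goal 1** is to extract from $\mathcal E$ a set whose count is as tight as $\mathcal E$. **Goal 2** is to extract an accurate classifier. We use $\mathcal E$ only as a black box, and we count real arithmetic at unit cost.

## 3 Rank Extraction

Section 3.1 derives a score from a single test, and Section 3.2 accumulates such scores. Sections 3.3 and 3.5 address the two goals. Proofs are in Appendix A.

### 3.1 Deriving a Score from a Test

A *test* $A$ is a possibly randomized map from $n$ labeled examples to $[0,1]$. Let $\mathrm{acc}(g)$ be its expected value on $n$ examples from $D_g$. For a function $\phi(x,s)$, write $\phi(x)$ for the vector of its values at $x$, and define

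$$\langle\phi,g^*-g\rangle=E_{D_{g^*}}\phi-E_{D_g}\phi,\qquad V_g(\phi)=E_x\mathrm{Var}_{s\sim g(x)}\,\phi(x,s).$$

The procedure $\mathrm{Score}(A,g)$ has four steps.

1. Draw $\theta\in(0,1)$ with density $1/\big(\pi\sqrt{\theta(1-\theta)}\big)$.
2. Take $2n$ fresh examples. Keep each label with probability $\theta$, and otherwise redraw it from $g(x)$. Call the result the *pool* $z_1,\dots,z_{2n}$.
3. For $b=1,\dots,n$, independently draw a uniform $(n-1)$-subset $I_b$ of the pool, a uniform ordering of the inputs, and the random bits of $A$. Let $A_b$ be $A$ with this ordering and these bits fixed.
4. Return the function

$$\phi(x,s)=\sqrt{\theta(1-\theta)}\,\sum_{b=1}^nA_b\big((x,s),z_{I_b}\big).$$

**Lemma 1.** *The function $\phi$ takes values in $[0,n/2]$, and*

$$E\langle\phi,g^*-g\rangle=\frac{\mathrm{acc}(g^*)-\mathrm{acc}(g)}{\pi},\qquad E\Big[V_g(\phi)+\langle\phi,g^*-g\rangle^2\Big]\le\frac n2.$$

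A single hybrid, scaled to the same mean, can have second moment of order $n^2$. Resampling from a pool only twice as large removes a factor of $n$.

### 3.2 The Rank Extraction Algorithm

A claim about noise restricts the values that $g^*(x)$ can take. For example, $\rho_1\ge u$ forces $g^*(x)\le1-u$. Let $K\subseteq\Delta_k$ be any nonempty closed convex set. With $H$ the entropy, define

$$\Phi(v)=\max_{p\in K}\{p\cdot v+H(p)\},\qquad L(F)=E_x\big[\Phi(F(x))-g^*(x)\cdot F(x)\big].$$

Let $G(v)$ be the maximizing $p$. For $K=\Delta_k$, $G$ is the softmax and $L$ is the log loss. For binary labels and $K=\{p_1\le1-u\}$, $G$ is the logistic function capped at $1-u$.

**Lemma 2.** *If $g=G\circ F$ and $\psi$ takes values in $[0,1]$, then*

$$L(F+\psi)\le L(F)-\langle\psi,g^*-g\rangle+V_g(\psi).$$

> **Algorithm 1: Rank Extraction**
>
> **Input:** test $A$, set $K$, and $\delta\in(0,1)$.
>
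> **Part 1. Training a score**
>
> (1.1) Set $\eta=\delta^2/(8n)$, $R=\lceil256\,n\ln(ek)/\delta^3\rceil$ and $F_0=0$.
>
> (1.2) For $t=0,\dots,R-1$, set $g_t=G\circ F_t$, $\phi_t=\mathrm{Score}(A,g_t)$ and $F_{t+1}=F_t+\eta\phi_t$.
>
> (1.3) Set $W=2F_R/(\eta Rn)$, which takes values in $[0,1]$.
>
> **Part 2. Counting confident examples** (binary labels, $K=\{p_1\le1-u\}$)
>
> (2.1) Rank a holdout set of $O(n^2\delta^{-2}\log(2/\delta))$ examples by $r(x)=W(x,1)-W(x,0)$.
>
> (2.2) Choose $C=\{r>\lambda\}$ to maximize the holdout mean of $(s-1+u)\mathbf 1_C(x)$.
>
> **Output:** $C$, and the fraction $\hat\rho_1^{conf}$ of holdout examples in $C$ with $s=0$.

**Theorem 3.** *Suppose $\mathrm{acc}(g^*)\ge\mathrm{acc}(g)+\delta$ for every $g:X\to K$. Part 1 uses $O(n^2\delta^{-3}\log k)$ examples and $\mathrm{poly}(n,k,1/\delta)$ calls to $A$ and $G$. With probability at least $1-\delta$,*

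$$E_{D_{g^*}}\Big[W(x,s)-\max_{p\in K}p\cdot W(x)\Big]\ge\frac{\delta}{6n}.\tag{2}$$

The test may use arbitrary interactions among its $n$ inputs, but (2) is an average over single examples.

### 3.3 Noise Estimation: Unassuming Case

**Theorem 4.** *Let $\mathcal E$ use $n$ examples and be $\alpha$-valid for $\rho_1$. Let $u<1$, and suppose $P(\mathcal E\le u)\ge\alpha+\delta$ on the data distribution. Run Algorithm 1 with $A=\mathbf 1[\mathcal E\le u]$ and $K=\{p_1\le1-u\}$. It uses $O(n^2/\delta^3)$ examples and $\mathrm{poly}(n/\delta)$ time and calls to $\mathcal E$. With probability at least $1-2\delta$,*

$$P(x\in C)\ge\frac{\delta}{12n},\qquad P(s=0\mid x\in C)<u,\qquad\hat\rho_1^{conf}<u.$$

*Alternatively, let $u$ be the output of $\mathcal E$ on $n$ fresh examples. Then for every data distribution, with probability at least $1-\alpha-3\delta$, either $u=1$ or the same three inequalities hold.*

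The statement for $\rho_0$ is symmetric. If the estimator is nearly tight, so that $u\le\rho_1+\varepsilon$, then by (1) at most a fraction $\varepsilon/(1-\rho_0-\rho_1)$ of $C$ is truly negative.

The theorem places no restriction on $g^*$. It therefore allows the added examples with uniformly random labels considered by Northcutt et al. (2017). If they form a fraction $\omega$ of $C$, equation (1) gains the term $(1/2-\rho_1)\omega$. So when $\rho_1<1/2$, a nearly tight estimator also gives $\omega\le\varepsilon/(1/2-\rho_1)$.

Theorem 3 applies to noise matrices as well. Suppose a test rejects an invertible column-stochastic matrix $T$, in the sense of Theorem 3 with $K=T\Delta_k$. Put $q=T^{-1}g^*$ and $w=T^\top W$. The entries of $q$ sum to one, so (2) reads

$$\sum_jE\big[q_j\,(\max_iw_i-w_j)\big]\le-\frac{\delta}{6n}.$$

Integrating over thresholds gives a set $C=\{\max_iw_i-w_j>\lambda\}$ with $E[q_j\mathbf 1_C]\le-\delta/(6nk)$. Correcting the label frequencies of this set by $T^{-1}$ produces a negative class frequency. Thus counting labels in one set also rejects $T$.

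### 3.4 Rank Extraction: A Simple Summary

We try to forge labels that the estimator cannot tell from the real ones, while never being more than $1-u$ sure of any positive label. Validity guarantees that the estimator keeps detecting the forgery. Each detection lowers our loss by about $1/n$, so after about $n$ rounds the loss is negative. That can happen only if the real labels of our top-ranked examples are positive more often than $1-u$. These are the confident examples.

### 3.5 Risk Evaluation

We now turn to Goal 2, first without any concept class.

**Theorem 5.** *Let $\mathcal E$ use $n$ examples and be $\alpha$-valid for $\rho$. Suppose $P(\mathcal E\le u)\ge\alpha+\delta$ on the data distribution, and let $\varepsilon\in(0,1)$. From $n^2\,\mathrm{poly}(1/\varepsilon,1/\delta,\log k)$ examples, with polynomial time and polynomially many calls to $\mathcal E$, one can find a classifier $\hat f$ such that, with probability at least $1-2\delta$,*

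$$P(\hat f(x)\ne s)\le u+\varepsilon.$$

*If the true label is more likely than each other label by at least $\gamma$ at every $x$, then $P(\hat f(x)\neq y)\le(u-\rho(g^*)+\varepsilon)/\gamma$.*

Pruning the examples with $s\ne\hat f(x)$ makes the right decision wherever $\hat f(x)=y$. So a nearly tight bound on the number of wrong labels lets us remove them with few mistakes of either kind.

Under the non-overlapping condition, an estimator may rely on $f\in\mathcal F$ and behave arbitrarily on forged labels. We need very little from it. A *$(\kappa,p)$-detector* for $\mathcal F$ is a test with the following property. On every $p$-balanced instance of contrast $\kappa$, under any marginal, its expected value drops by at least $1/6$ when all labels are replaced by fair coins.

**Theorem 6.** *Suppose $\mathcal F$ has an $(h/8,\varepsilon/30)$-detector that uses $n$ examples. Then there is a learner that uses $n^2\,\mathrm{poly}(1/h,1/\varepsilon)$ examples and $\mathrm{poly}(n,1/h,1/\varepsilon)$ time and detector calls. On every $\varepsilon$-balanced instance with unknown rates of contrast at least $h$, it returns $\hat f$ with $P(\hat f(x)\ne y)\le\varepsilon$, with probability at least $4/5$.*

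Call a distribution-free estimator or learner *efficient* if it succeeds with probability $2/3$ in time polynomial in the example length and in the reciprocals of the accuracy, balance and contrast parameters.

**Corollary 7.** *A class $\mathcal F$ has an efficient estimator of $(\rho_0,\rho_1)$ if and only if it has an efficient learner under unknown $(\rho_0,\rho_1)$.*

## 4 Lower Bounds on Synthetic Datasets

Three synthetic families show that squaring the sample size is necessary, even with unlimited computation.

**Theorem 8.** *As $d\to\infty$, the following hold.*

*(a) There are a $0.01$-valid estimator for $\rho_1$ using $n=\Theta(\sqrt d\log^2d)$ examples, and a random instance on which it outputs $1/2$ with probability at least $0.9$. Given $d$ examples, any algorithm has probability $o(1)$ of finding a set $C$ with $P(x\in C)\ge n^{-3/2}$ and $P(s=0\mid x\in C)\le1/2$.*

*(b) There are a $1/3$-valid estimator for $\rho$ using $O(\sqrt d)$ examples, and a random instance on which it always outputs $1/10$. Given $d/2$ examples, any algorithm has probability $o(1)$ of finding a classifier with error at most $1/5$.*

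*(c) For fixed $\kappa,p>0$, the class of all binary functions on $d$ points has a $(\kappa,p)$-detector using $O(\sqrt d)$ examples. Learning its $1/10$-balanced instances to error $1/10$ takes $\Omega(d)$ examples.*

So the dependence on $n$ is optimal up to a factor of $\log^4n$ in Theorem 4, and up to constants in Theorems 5 and 6.

## 5 Discussion

Counting confident examples was proposed as one way to estimate noise rates. Theorem 4 shows that, with a suitable classifier, it matches every assumption-free way. Another method can reduce the sample size to its square root, but it cannot save more than a polynomial in time. By Corollary 7, hardness of distribution-free noisy learning is also hardness of noise-rate estimation.

The results have three limits. First, Theorems 4 and 5 do not cover estimators whose validity rests on a parametric model of the labels, although their proofs use validity only under the true marginal $D$. Second, Algorithm 1 makes order $n^4$ calls at fixed $\delta$, so it is a reduction rather than a practical method. Third, Theorem 8(c) concerns detectors. We do not know whether an estimator that recovers both rates accurately permits a smaller exponent in Theorem 6.

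# Appendix

## A Proofs

Each output of Score is stored as its value of $\theta$, labeled pool, subsets, orderings and random bits. Evaluating it at $x$ takes $kn$ calls to $A$ and does not involve earlier rounds. Hence all functions below can be evaluated in polynomial time.

### A.1 Proof of Lemma 1

The range is immediate. Fix $\theta$, and let

$$\nu=\theta D_{g^*}+(1-\theta)D_g,\qquad\psi(z)=\sum_bA_b(z,z_{I_b}).$$

The pool is i.i.d. from $\nu$. Let $\bar A$ be the average of $A$ over orderings and random bits. It is symmetric, with values in $[0,1]$.

**Mean.** For fixed $z$, we have $E\psi(z)=n\,E\bar A(z,Z_2,\dots,Z_n)$ with $Z_i$ i.i.d. from $\nu$. By the product rule,

$$E\big[\langle\psi,g^*-g\rangle\mid\theta\big]=\frac{d}{d\theta}\,\mathrm{acc}\big(\theta g^*+(1-\theta)g\big).$$

Multiplying by $\sqrt{\theta(1-\theta)}$ and integrating against the density of $\theta$ gives the first claim.

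**Second moment.** The Hoeffding (1948) decomposition under $\nu$ is

$$\bar A(Z_1,\dots,Z_n)=\sum_{J\subseteq[n]}a_{|J|}(Z_J),$$

where each $a_j$ with $j\ge1$ is symmetric and has mean zero in each argument. Terms with different index sets are orthogonal. With $\sigma_j^2=Ea_j^2$,

$$\sum_{j\ge1}\binom nj\sigma_j^2=\mathrm{Var}\,\bar A\le\frac14.$$

Let $U(z)$ be the average of $\bar A(z,z_I)$ over all $(n-1)$-subsets $I$ of the pool, and let $\bar U=E_{z\sim\nu}U(z)$. A fixed set of $j-1$ pool indices lies in a uniform $I$ with probability

$$\beta_j=\binom{n-1}{j-1}\Big/\binom{2n}{j-1}\le2^{1-j}.$$

Therefore

$$U(z)-\bar U=\sum_{j\ge1}\beta_j\sum_{J\subseteq[2n],\,|J|=j-1}a_j(z,z_J).$$

Take $z\sim\nu$ independent of the pool. Orthogonality and $j2^{1-j}\le1$ give

$$E(U(z)-\bar U)^2=\sum_j\beta_j^2\binom{2n}{j-1}\sigma_j^2=\frac1n\sum_jj\beta_j\binom nj\sigma_j^2\le\frac1{4n}.$$

Given $z$ and the pool, $\psi(z)$ is a sum of $n$ independent variables in $[0,1]$, each with mean $U(z)$. Hence

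$$E\,\mathrm{Var}_\nu\psi\le E(\psi(z)-n\bar U)^2\le\frac n4+n^2\cdot\frac1{4n}=\frac n2.$$

Finally, the law of total variance for the mixture $\nu$ gives

$$\mathrm{Var}_\nu\psi\ge(1-\theta)\mathrm{Var}_{D_g}\psi+\theta(1-\theta)\langle\psi,g^*-g\rangle^2\ge V_g(\phi)+\langle\phi,g^*-g\rangle^2.$$

Averaging over $\theta$ proves the second claim. ∎

### A.2 Proof of Lemma 2

Fix $v$, and let $\sigma$ be its softmax. Up to a constant, $p\cdot v+H(p)$ equals $-\mathrm{KL}(p\|\sigma)$. So $g=G(v)$ minimizes $\mathrm{KL}(\cdot\|\sigma)$ over $K$.

The Pythagorean inequality (Csiszár, 1975) states that $\mathrm{KL}(p\|\sigma)\ge\mathrm{KL}(p\|g)+\mathrm{KL}(g\|\sigma)$ for all $p\in K$. Equivalently, $p\cdot v+H(p)\le\Phi(v)-\mathrm{KL}(p\|g)$. For $w\in[0,1]^k$, it follows that

$$\Phi(v+w)-\Phi(v)\le\max_{p\in\Delta_k}\{p\cdot w-\mathrm{KL}(p\|g)\}=\ln\sum_sg_se^{w_s}\le g\cdot w+\mathrm{Var}_g(w).$$

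The last step applies $e^a\le1+a+a^2$, valid for $|a|\le1$, to $a=w_s-g\cdot w$. Now take $v=F(x)$ and $w=\psi(x)$, and average over $x$. ∎

### A.3 Proof of Theorem 3

Put $X_t=\langle\phi_t,g^*-g_t\rangle$ and $V_t=V_{g_t}(\phi_t)$. Each $g_t$ takes values in $K$. By Lemma 1, conditionally on earlier rounds,

$$EX_t\ge\delta/\pi,\qquad EX_t^2\le n/2,\qquad EV_t\le n/2.$$

Note that $1/\pi-1/4>1/15$. Chebyshev's inequality for the martingale part of $\sum_tX_t$ gives

$$P\Big(\sum_tX_t<\frac{R\delta}4\Big)\le\frac{225\,n}{2R\delta^2}\le\frac\delta2.$$

Markov's inequality gives $P(\sum_tV_t>Rn/\delta)\le\delta/2$.

Suppose neither event occurs. We have $L(0)\le\ln k\le\eta R\delta/32$, and $\eta\phi_t$ takes values in $[0,1]$. By Lemma 2,

$$L(F_R)\le\frac{\eta R\delta}{32}-\frac{\eta R\delta}4+\frac{\eta^2Rn}\delta=-\frac{3\eta R\delta}{32}.$$

Entropy is nonnegative, so $\Phi(v)\ge\max_{p\in K}p\cdot v$. Dividing by $\eta Rn/2$ shows that the left side of (2) is at least $3\delta/(16n)\ge\delta/(6n)$. The number of examples is $2nR$. ∎

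### A.4 Proof of Theorem 4

**The test has an advantage.** Let $g\le1-u$ and $\xi\in(0,1)$. The function $(1-\xi)g$ is the noisy posterior of the unassuming instance with

$$P(y=1\mid x)=\frac{g(x)}{1-u},\qquad\rho_0=0,\qquad\rho_1=1-(1-\xi)(1-u)>u.$$

Validity gives $\mathrm{acc}((1-\xi)g)\le\alpha$. Letting $\xi\to0$ gives $\mathrm{acc}(g)\le\alpha$. Since $\mathrm{acc}(g^*)\ge\alpha+\delta$, Theorem 3 applies.

**A good threshold exists.** Write $r_+=\max(r,0)$. Given $x$, the expression inside (2) has mean

$$g^*r-(1-u)r_+\le(g^*-1+u)\,r_+.$$

Define

$$e(\lambda)=P(s=1,\,r>\lambda)-(1-u)P(r>\lambda)=P(r>\lambda)\big(u-P(s=0\mid r>\lambda)\big).$$

Then (2) gives $\int_0^1e(\lambda)\,d\lambda\ge\delta/(6n)$. So some threshold has $e(\lambda)\ge\delta/(6n)$.

**The holdout finds one.** The empirical distribution function of $m$ samples is uniformly within $\xi$ of the truth, except with probability $2e^{-2m\xi^2}$ (Massart, 1990). Apply this with $\xi=\delta/(48n)$ to two variables: $r(x)$, and the variable equal to $r(x)$ if $s=1$ and to $-2$ otherwise. With probability at least $1-\delta$, the holdout version of $e$ is uniformly within $\delta/(24n)$ of $e$.

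The chosen threshold then has true value at least $\delta/(12n)$ and positive holdout value. This gives all three inequalities.

**Random $u$.** Let $Q$ be the distribution function of $\mathcal E$ on the data. If $u$ is an independent output of $\mathcal E$, then $P(Q(u)<\alpha+\delta)\le\alpha+\delta$. Condition on $u$ and apply the first part. ∎

### A.5 Proof of Theorem 5

Take $K=\Delta_k$, $A=\mathbf 1[\mathcal E\le u]$ and $F=0$. Then $L\ge0$ always, and $L(0)=\ln k$. Put

$$\beta=\min(\delta^2/n,\varepsilon^2)/20,\qquad R=\lceil\ln k/(\beta\delta)\rceil.$$

Run at most $R$ rounds. In each round, let $g=G\circ F$, $\hat f=\arg\max_sg_s$ and $e=P(\hat f(x)\ne s)$. Estimate $e$ and $\rho(g)$ within $\varepsilon/8$ from $O(\varepsilon^{-2}\log(2R/\delta))$ fresh examples. All estimates are accurate with probability at least $1-\delta$. Apply the first of these cases that holds.

1. **The estimate of $e$ is at most $u+7\varepsilon/8$.** Return $\hat f$, which has $e\le u+\varepsilon$.
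2. **The estimate of $\rho(g)$ exceeds $u+\varepsilon/8$.** Then $\rho(g)>u$. Since $D_g$ is an instance-dependent instance with true label $\hat f(x)$, validity gives $\mathrm{acc}(g)\le\alpha$. Add $\frac{\delta}{\pi n}\mathrm{Score}(A,g)$ to $F$. By Lemmas 1 and 2, $L$ falls in expectation by at least $\delta^2/(2\pi^2n)\ge\beta$.
3. **Otherwise,** $e>u+3\varepsilon/4$ and $\rho(g)\le u+\varepsilon/4$. Add $\psi=\frac\varepsilon2\mathbf 1[s\ne\hat f(x)]$ to $F$. Here $\langle\psi,g^*-g\rangle=\frac\varepsilon2(e-\rho(g))\ge\varepsilon^2/4$ and $V_g(\psi)\le\varepsilon^2/16$. So $L$ falls by at least $\beta$.

Let $N\le R$ count the updates made before the first return or inaccurate estimate. Summing the expected decreases gives $\beta\,EN\le\ln k$. Hence $P(N=R)\le\delta$, and the procedure succeeds with probability at least $1-2\delta$. It uses $R\big(2n+O(\varepsilon^{-2}\log(2R/\delta))\big)$ examples, which is within the stated bound.

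The last claim follows from

$$e-\rho(g^*)=E\big[g^*_{f(x)}(x)-g^*_{\hat f(x)}(x)\big]\ge\gamma\,P(\hat f\ne f).\qquad∎$$

### A.6 Proof of Theorem 6

Put $\kappa=h/8$, $p=\varepsilon/30$, $B=1+\ln(20/p)$ and $Y=2f(x)-1$. We maintain a real score $F(x)$, initially zero, with potential $\Psi=Ee^{-YF(x)}$.

For each multiple $c$ of $2\kappa$ with $|c|\le B$, the *inner cell* $c$ is $\{x:c-\kappa\le F(x)<c+\kappa\}$. The number $J$ of inner cells satisfies $1/h\le J=O(B/h)$. The remaining points have $|F|\ge B-1$, and they form two *outer cells* according to the sign of $F$.

Steps 1–3 assume that the noise rates are known. Step 4 removes this assumption.

**Step 1: Pruning a cell to a legal instance.** For $x$ in inner cell $c$ and $v,t\in\{\pm1\}$, define

$$q_v(x,t)=\frac14\,e^{-v(F(x)-c)}\Big(1+t\kappa\,\frac{v\,e^{-vc}}{\cosh c}\Big).$$

Then $|4q_v-1|\le e^{3\kappa}-1\le h/2$.

Let $\tilde y=(s-\rho_0)/(1-\rho_0-\rho_1)$. It satisfies $E[\tilde y\mid x]=f(x)$ and $|\tilde y|+|1-\tilde y|\le2/h$. Given $(x,s)$, retain $x$ with new label $t$ with probability

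$$\tilde y\,q_{+1}(x,t)+(1-\tilde y)\,q_{-1}(x,t),$$

and otherwise discard it. For each $t$ this number is within $1/4$ of $1/4$, so the rule is well defined. Its mean given $x$ is $q_Y(x,t)$.

Let $\mu_c$ be the mass of the cell. Its retained examples have marginal $D_c$, whose density with respect to $D$ is $e^{-Y(F-c)}/Z_c$ on the cell, where $Z_c\in[\mu_c/2,2\mu_c]$. Their labels satisfy

$$E[t\mid x]=\kappa\,Ye^{-Yc}/\cosh c.\tag{3}$$

This depends on $x$ only through $f(x)$, and it is class-conditional noise of contrast exactly $\kappa$. So the retained examples form an instance of $\mathcal F$.

Let $\Gamma_c$ be the drop in the detector's expected value when these labels are replaced by fair coins. If the cell is $2p$-balanced under $D$, then $D_c$ is $p$-balanced, and so $\Gamma_c\ge1/6$.

**Step 2: One round.** Put $\eta=pe^{-B}/(240n)$. Draw $M=\lceil48nJ/p\rceil$ fresh examples and apply Step 1. In each inner cell with at least $3n$ retained examples, do the following.

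- From the first $2n$, compute $\phi$ by running Score on the detector with $g\equiv1/2$. Put $\psi(x)=\phi(x,+1)-\phi(x,-1)$.
- Run the detector on the next $n$, once with their labels and once with fair coins. The difference $\hat\Gamma\in[-1,1]$ has mean $\Gamma_c$.
- Add $\eta\hat\Gamma\psi$ to $F$ on this cell.

Conditionally on which draws were retained in the cell, those draws are i.i.d. from the instance of Step 1. So Lemma 1 and (3) give

$$E\,E_{D_c}[Ye^{-Yc}\psi]=\frac{2\cosh c}{\pi\kappa}\,\Gamma_c,\qquad E\,E_{D_c}\psi^2\le2n.$$

We have $|\eta\hat\Gamma\psi|\le1$ and $2/(\pi\kappa)>5$, and $\hat\Gamma$ is independent of $\psi$. By $e^a\le1+a+a^2$, an update of the cell changes $\Psi$ in expectation by at most

$$Z_c\big(-5\eta\Gamma_c^2+2\eta^2ne^B\big).\tag{4}$$

**Step 3: Some partition is accurate.** Call an inner cell *heavy* if $\mu_c\ge p/J$. A heavy cell retains at least $M\mu_c/4\ge12n$ examples in expectation. By Chebyshev's inequality, it is updated with probability at least $1/2$.

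Call a round *unfinished* if, at its start, the heavy $2p$-balanced cells have total mass at least $p$. Summing (4), the expected change of $\Psi$ in such a round is at most

$$-\frac5{144}\eta p+4\eta^2ne^B\le-\frac{\eta p}{60}.$$

Run $R=\lceil1200/(\eta p)\rceil=O(n/p^3)$ rounds. Let $N\le R$ be the length of the initial run of unfinished rounds. Then $E\Psi_N+(\eta p/60)EN\le1$. With probability at least $9/10$, we therefore have $N<R$ and $\Psi_N\le20$.

In that event, consider the partition after $N$ rounds, and label each cell by its majority true class. The errors have mass at most:

- $20e^{1-B}=p$ on the outer cells;
- $p$ on the inner cells that are not heavy;
- $p$ on the heavy $2p$-balanced cells;
- $2p$ on the remaining cells.

The total is at most $5p$.

**Step 4: Unknown rates.** Put $\xi=h/(40RM)$. Run Steps 1–2 for $R$ rounds, on the same data, for every pair $(\rho_0',\rho_1')$ of nonnegative multiples of $\xi$ with contrast at least $h$.

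Rounding the true rates down to this grid changes $\tilde y$ by at most $3\xi/h^2$. Since $|q_{+1}-q_{-1}|\le h/4$, it changes each pruning decision by at most $2\xi/h$ in total variation. The rounded run can therefore be coupled to agree with the exact run, except with probability $1/20$.

**Step 5: Selection.** A *candidate* $\hat g$ consists of a grid pair, one of the partitions from its run, and an assignment of the value $\rho_0'$ or $1-\rho_1'$ to each cell. Let $h^*\ge h$ be the true contrast. By Steps 3 and 4, some candidate satisfies

$$E(\hat g-g^*)^2\le5p\,h^{*2}+3\xi\le6p\,h^{*2}.$$

Choose the candidate with the least squared loss on a fresh holdout set. For each partition this minimization separates over cells, so it takes polynomial time. By Hoeffding's inequality, $O((J+\log(R/\xi))/(p^2h^4))$ examples estimate all the losses within $ph^2/2$, except with probability $1/20$. The chosen candidate then has $E(\hat g-g^*)^2\le7p\,h^{*2}$.

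Thresholding $\hat g$ at the midpoint of $\rho_0$ and $1-\rho_1$ errs only where $|\hat g-g^*|\ge h^*/2$. So this classifier has error at most $28p<\varepsilon$. It is not constant, because the instance is $\varepsilon$-balanced. Since $\hat g$ has only two values, it equals $\hat f=\mathbf 1[\hat g=1-\rho_1']$, which we output.

The total failure probability is at most $1/5$. Training uses $RM=O(n^2J/p^4)$ examples. ∎

### A.7 Proof of Corollary 7

Run the estimator with accuracy $\kappa/10$, balance $p$ and contrast parameter $\kappa/2$. Let $A_1$ indicate that the estimated contrast is at least $3\kappa/4$. Let $A_2$ do the same after each label is replaced by a fair coin with probability $1/2$, which halves the contrast.

The test $(1+A_1-A_2)/2$ has mean at least $2/3$ on $p$-balanced instances of contrast $\kappa$. On fair coins its mean is exactly $1/2$. So it is a $(\kappa,p)$-detector, and Theorem 6 applies with $\varepsilon$ the smaller of the target error and the balance.

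Conversely, learn $\hat f$ to error $\xi p$ on a $p$-balanced instance, with $\xi\le1/2$. Then $P(y=0\mid\hat f=1)\le2\xi$. By (1), counting labels in $\{\hat f=1\}$ estimates $\rho_1$ within $3\xi$ from polynomially many examples, and $\rho_0$ is symmetric. Medians over a constant number of repetitions restore the success probability. ∎

### A.8 Proof of Theorem 8

We use a birthday bound. Consider $m$ pairs of events, all mutually disjoint and each of probability $q\le1/n$. Then $n$ samples hit both events in at least $m(nq)^2/32$ pairs with probability at least $0.99$, once this number and $n$ are large enough. To see this, take a Poisson number of samples with mean $n/2$. The pairs are then hit independently, each with probability at least $(nq/4)^2$. Apply Chebyshev's inequality to the number of hit pairs and to the number of samples.

**(a)** Let $\ell=\lceil\ln d\rceil$ and $\kappa=1/(26\ell)$. Let $x=(i,j)$ be uniform on $[d]\times\{0,1\}$, and call $i$ its *site*. Draw independent fair bits $b_i$, and set

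$$g^*(i,b_i)=\tfrac12+\kappa,\qquad g^*(i,1-b_i)=\tfrac12-3\kappa.$$

This is an instance with $y=\mathbf 1[j=b_i]$, $\rho_1=1/2-\kappa$ and $\rho_0=1/2-3\kappa$.

*The estimator.* Put $m_0=\lceil\kappa^{-4}\rceil$ and $n=\lceil12\sqrt{dm_0}\rceil$. Without looking at labels, select $m_0$ sites at which both points were sampled, and one example of each point. Average $(s-\frac12)(s'-\frac12)$ over these pairs. Output $1/2$ if the sites exist and the average is at most $-3\kappa^2/2$. Otherwise output $1$.

Given the $x$'s, the products are independent and lie in $[-1/4,1/4]$. On any instance with $\rho_1>1/2$, we have $g^*<1/2$ everywhere, so every product has nonnegative mean. By Hoeffding's inequality, the estimator is $e^{-18}$-valid. On our instance every product has mean $-3\kappa^2$. The birthday bound and Hoeffding's inequality show that the output is $1/2$ with probability at least $0.9$.

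*The lower bound.* Among $d$ examples, every site appears at most $\ell$ times, except with probability at most $d/\ell!=o(1)$. Condition on such a sample and on the algorithm's randomness.

The bits $b_i$ remain independent. Each example changes the odds of its bit by a factor of at most $(1+6\kappa)/(1-6\kappa)\le e^{13\kappa}$. So all posterior odds are at most $e^{1/2}<2$. At every point, the posterior mean of $g^*-1/2$ is therefore at most

$$\tfrac23\kappa-\tfrac13\cdot3\kappa=-\kappa/3.$$

Suppose the output $C$ has $N$ points. The sum of $g^*-1/2$ over $C$ has at most $N$ independent site terms, each with range at most $4\kappa$. By Hoeffding's inequality, it is nonnegative with probability at most $e^{-N/72}$. This is exactly the event $P(s=0\mid x\in C)\le1/2$. Finally, mass at least $n^{-3/2}$ means $N\ge2dn^{-3/2}\to\infty$.

**(b)** Use binary labels on the domain $[d]$. The estimator outputs $1$ if some $x$ appears with both labels, and $1/10$ otherwise.

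Put $m(x)=\min_sP(x,s)$, so that $\rho(g^*)=\sum_xm(x)$. Suppose this sum exceeds $1/10$. Then the points with $m(x)\ge1/(20d)$ contribute at least $1/20$. For each such point, use auxiliary randomness to carve $\lfloor20d\,m(x)\rfloor\ge10d\,m(x)$ events of probability $1/(20d)$ out of each of $(x,0)$ and $(x,1)$. This gives at least $d/2$ pairs of events, and hitting both events of a pair reveals a conflict. By the birthday bound, the estimator is $1/3$-valid with $n=O(\sqrt d)$.

Now take $D$ uniform, $f$ uniformly random, and no noise. The estimator always outputs $1/10$. After $d/2$ examples, at least half the labels are still independent fair bits. So any classifier has error at least $1/4-o(1)$ with probability $1-o(1)$.

**(c)** The random $f$ of part (b) is $1/10$-balanced with probability $1-o(1)$, which gives the lower bound.

For the detector, let $\bar s=P(s=1)$. On a $p$-balanced instance of contrast $\kappa$, we have $|g^*(x)-\bar s|\ge\kappa p$ at every $x$. There are two cases.

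- If $|\bar s-1/2|\ge\kappa p/2$, a constant number of labels distinguishes the instance from fair coins.
- Otherwise $|g^*(x)-1/2|\ge\kappa p/2$ everywhere. Two examples with the same $x$ then agree with probability at least $1/2+\kappa^2p^2/2$, compared with $1/2$ for fair coins.

Under any marginal on $[d]$, a block of $O(\sqrt d)$ examples contains a repeated $x$ with probability at least $1/2$. A constant number of blocks therefore supplies enough disjoint pairs. The detector accepts if either the label mean or the agreement rate is significantly far from $1/2$. ∎
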